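# Max-Min Graph Scan Statistics for Dense Clusters: Iterated-Logarithm Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-min scan statistic rates a connected cluster in an $n$-node network by its worst score over $N$ replicates of uncertain data. We ask how the cost of maximizing it depends on the fraction $\beta$ of the cluster that is significant in each replicate. We study the Berk-Jones statistic, at a significance level that is small enough in terms of $\beta$, with no limit on the size of the output.

We approximate the best such cluster within a constant factor in time $n^{O(\log N)}$ for every fixed $\beta>0$. The time falls to $\mathrm{poly}(n)N^{O(\log\log N)}$ for $\beta>1/2$, to $\mathrm{poly}(n)N^{O(\log\log\log N)}$ for $\beta>2/3$, and so on. If CNF satisfiability with unbounded clause width needs exponential time, each exponent is optimal up to the square of its own logarithm, even on trees. At small significance levels, polynomial time suffices when $1-\beta\le(1-\epsilon)/\log^*N$. Under the same hypothesis, it fails when $1-\beta=1/\log^*N$.

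## 1 Introduction

Scan statistics locate anomalies in a network by searching for a connected set of nodes whose observations are jointly unlikely (Kulldorff 1997; Chen and Neill 2014). To allow for errors in the observations, Cadena et al. (2018) draw $N$ replicates of the data and look for the cluster whose smallest score is largest. For this *Max-Min* formulation with connectivity constraints, they propose the heuristic BestMax and leave its approximation guarantee open.

Worst-case hardness says little about the clusters one most wants to find, namely those that stand out clearly in every replicate. Say that a cluster has *density* at least $\beta$ if each replicate finds at least a $\beta$ fraction of its nodes significant. Different replicates may flag different nodes. When $\beta=1$, it suffices to keep the nodes that are always significant and take the largest component. How quickly does the problem become hard as $\beta$ drops below 1?

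We show that, for small significance levels and under a hypothesis on satisfiability, it does so in infinitely many discrete steps. Our results concern the Berk-Jones (BJ) statistic, and are as follows.

- **Approximation Algorithms.** Fix $\beta\in(0,1)$ and let $r=\lceil\beta/(1-\beta)\rceil$. If the significance level is small enough in terms of $\beta$, our algorithm NestedScan finds a cluster whose score is within a constant factor of that of every cluster of density at least $\beta$. For $N\le n$, it takes time $n^{O(\log^{(r)}n)}$, where $\log^{(r)}$ is the $r$-fold logarithm. Thus the exponent gains a logarithm as $\beta$ passes each of $1/2,2/3,3/4,\dots$
- **Nearly Matching Lower Bounds.** If CNF satisfiability needs exponential time (Hypothesis 1), the exponent cannot be lowered below $(\log^{(r)}n)^{1-o(1)}$. This holds on trees, and even for finding any cluster of positive score.
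- **The Boundary of Polynomial Time.** For fixed $\epsilon>0$ and a significance level small enough in terms of $\epsilon$, NestedScan runs in polynomial time when $1-\beta\le(1-\epsilon)/\log^*N$. Under Hypothesis 1, the constant $1-\epsilon$ cannot be replaced by 1.

As in the original Max-Min formulation, the output may be larger than the cluster it competes with. Section 4 shows that the steps depend on this freedom.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ nodes. A *cluster* is a nonempty connected set of nodes. We fix a rational significance level $\alpha\in(0,1)$. There are $N\ge2$ replicates. The weight $w_i(v)$ is 1 if $v$ is significant in replicate $i$ and 0 otherwise, and $W_i(S)=\sum_{v\in S}w_i(v)$.

**The BJ statistic.** Let $KL(x,\alpha)=x\ln\frac x\alpha+(1-x)\ln\frac{1-x}{1-\alpha}$. The score of $S$ in replicate $i$ is
$$F_i(S)=|S|\,KL\big(W_i(S)/|S|,\alpha\big)$$
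if $W_i(S)>\alpha|S|$, and 0 otherwise.

**Iterated logarithms.** We write $\log x$ for $\max(1,\log_2x)$, and $\log^{(r)}$ for its $r$-fold iterate, with $\log^{(0)}x=x$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*x$ is the least $i$ with $\mathrm{tow}(i)\ge x$. We also use the bound $\sum_{i\le q}\binom{x}{i}\le(ex/q)^q$ for $x\ge q\ge1$.

**Tools.** We rely on the following published results.

**Fact 1** *Both of these tasks take deterministic polynomial time in undirected graphs.*

*(a) Connecting given terminals by a tree with at most twice the minimum number of edges (Kou, Markowsky, and Berman 1981).*

*(b) Orienteering: given nonnegative node rewards, a start node and a budget $d$, finding a walk of at most $d$ edges from that node whose distinct nodes carry at least $1/4$ of the best possible reward.*

Part (b) follows from the $(2+\epsilon)$-approximation of Chekuri, Korula, and Pál (2012) and standard scaling of the rewards (Chekuri and Korula 2007).

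**Fact 2** (Garcia and Stichtenoth 1996; Shum et al. 2001) *For every prime $p\ge7$ and $i\ge1$, there is a function field over $\mathbb F_{p^2}$ of genus $g\le p^i$, with $g=0$ if $i=1$, that has a rational place $P_\infty$ and $p^i(p-1)$ further rational places. For $\Delta<p^i(p-1)$, the values at these places of a basis of the Riemann-Roch space $\mathcal L(\Delta P_\infty)$ can be computed in time polynomial in $p^i$.*

**The complexity assumption.** Only our lower bounds use the following.

**Hypothesis 1** *There is $c_0>0$ such that no deterministic algorithm decides, in time $O(2^{c_0m})$, the satisfiability of CNF formulas with $m$ variables and at most $2^{\sqrt m}$ clauses of arbitrary width.*

The Exponential Time Hypothesis (Impagliazzo and Paturi 2001) makes the stronger assertion that this holds already for clauses of width 3. A refutation of that assertion has been announced (see Dias and Lima 2026; MIT Hardness Group 2026), so we do not assume it. We are not aware of a refutation of Hypothesis 1.

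## 3 Max-Min Scan Statistics for Dense Clusters

### 3.1 Problem Formulation

For a cluster $S$, define
$$z(S)=\min_iW_i(S),\qquad \rho(S)=z(S)/|S|,\qquad \Phi(S)=\min_iF_i(S).$$
We call $\rho(S)$ the *density* and $\Phi(S)$ the *score*. The score is 0 if $\rho(S)\le\alpha$. Otherwise it equals $|S|\,KL(\rho(S),\alpha)$, and
$$z(S)\ln\frac{\rho(S)}{e\alpha}\;\le\;\Phi(S)\;\le\;|S|\ln\frac1\alpha. \tag{1}$$
The left inequality uses $(1-x)\ln\frac{1-x}{1-\alpha}\ge\alpha-x\ge-x$.

**Problem 1** *Let $\mathrm{OPT}_\beta$ be the largest score of a cluster of density at least $\beta$, or 0 if there is none. Given $G$ and the $N$ replicates, find a cluster $S$ with $\Phi(S)\ge\mathrm{OPT}_\beta/\gamma$, for as small a factor $\gamma$ as possible.*

Whenever an optimal Max-Min cluster has density at least $\beta$, such an $S$ is a $\gamma$-approximation for the Max-Min problem itself.

### 3.2 Main Results

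Write $f_r(n)=\log^{(r)}n\,/\,(\log^{(r+1)}n)^2$.

**Theorem 1** *Fix a rational $\beta\in(0,1)$. Let $r=\lceil\beta/(1-\beta)\rceil$ and $\delta=1-r(1-\beta)>0$, and fix $\alpha\le10^{-4}\delta$.*

*(a) Problem 1 can be solved with a constant factor in time $n^{O(\log N)}$ if $r=1$, and in time $\mathrm{poly}(n)\,N^{O(\log^{(r)}N)}$ if $r\ge2$.*

*(b) Under Hypothesis 1, there is $c>0$ such that no finite factor is achievable in time $n^{cf_r(n)}$, even on trees with $N\le n$.*

**Theorem 2** *(a) Fix a rational $\epsilon\in(0,1)$ and $\alpha\le\epsilon/20000$. For $\beta=1-(1-\epsilon)/\log^*N$, Problem 1 can be solved with a constant factor in polynomial time.*

*(b) Fix any $\alpha$. Under Hypothesis 1, for $\beta=1-1/\log^*N$, no finite factor is achievable in polynomial time, even on trees.*

We prove the lower bounds in Section 4 and the upper bounds in Section 5.

## 4 Motivation and Challenges Arising From Uncertainty

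BestMax computes a heaviest cluster of each size up to $k$ in each replicate, and returns the one with the best Max-Min score. High density does not rescue this approach.

**Observation 1** *For every fixed $\beta<1$, the approximation factor of BestMax on Problem 1 is $\Omega(k)$, even with $N=2$.*

*Proof:* Fix an integer $q$ with $1-1/q>\max(\alpha,\beta)$, and take three disjoint paths of $k$ nodes. For $i=1,2$, the nodes of path $i$ are significant only in replicate $i$. On the third path, every $q$th node is never significant and the others always are. This path has density above $\beta$ and score $\Omega(k)$. For each size at least $q$, the heaviest cluster in replicate $i$ lies in path $i$ and scores 0. Smaller clusters score at most $q\ln(1/\alpha)$. ∎

**Why the complexity changes in steps.** Suppose that a cluster consists of $r+1$ equal parts, and that each replicate misses one part. Its density is about $r/(r+1)$. A part that is hard to find can be replaced by many imperfect substitutes, but they dilute the other parts. The replicates that miss the inflated part then see almost nothing. To keep an algorithm from inflating two parts together, we give the parts exponentially separated scales. The resulting tower of exponentials produces the iterated logarithm.

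### 4.1 A Set System for One Part

We first put Fact 2 in the form we need.

**Lemma 1** *Let $\kappa,d\ge1$ be integers, $p>8\kappa$ a prime, and $\mathbb F=\mathbb F_{p^2}$. In time polynomial in $p$ and $d$, one can construct a linear code $\mathcal C\subseteq\mathbb F^j$ with $d\le j\le34\kappa^2d$, and a linear map $\mathrm{Enc}:\mathbb F^d\to\mathcal C$, such that:*

1. *the first $d$ coordinates of $\mathrm{Enc}(x)$ are $x$;*
2. *the coordinatewise product of any two encodings lies in $\mathcal C$;*
3. *distinct words of $\mathcal C$ agree in at most $j/\kappa$ coordinates.*

*Proof:* Apply Fact 2 with the least $i\ge1$ such that $p^i(p-1)\ge4\kappa d$. By minimality, $g\le8\kappa d$. Put $\Delta=d+2g$ and $j=2\kappa\Delta$. Then $j\le34\kappa^2d$, and $j\le2\kappa d+4\kappa p^i\le p^i(p-1)$.

Let $\mathcal C$ consist of the values of $\mathcal L(2\Delta P_\infty)$ at $j$ of the places. A nonzero function in this space has at most $2\Delta=j/\kappa$ zeros. By the Riemann-Roch theorem, evaluating $\mathcal L(\Delta P_\infty)$ at the first $d$ places is onto $\mathbb F^d$. A linear right inverse, followed by evaluation at all $j$ places, defines $\mathrm{Enc}$. Products of two functions in $\mathcal L(\Delta P_\infty)$ lie in $\mathcal L(2\Delta P_\infty)$. ∎

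For the rest of this section, $\varphi$ is a CNF formula with $m$ variables and $M\le2^{\sqrt m}$ clauses. We may assume that no variable occurs twice in a clause.

**Lemma 2** *Let $\lambda\ge8$ and $u$ be integers with $\lambda^8\le u\le\sqrt m$. In time $2^{O(\lambda^{18}(m/u)\log u)}$, one can construct integers $j$ and $Q\le(2u)^{2u}$, a set of $jQ$ items, and a nonempty family $\mathcal B$ of sets of items, such that:*

*(a) if $\varphi$ is satisfiable, some set of $j$ items has fewer than $j/\lambda$ members in each $B\in\mathcal B$;*

*(b) if $\varphi$ is unsatisfiable, every set of at most $\lambda j$ items lies in some $B\in\mathcal B$.*

*Proof:* Let $d=\lceil m/u\rceil$. After adding dummy variables, write an assignment $x$ as $u$ rows $x_1,\dots,x_u\in\{0,1\}^d$. Apply Lemma 1 with $\kappa=\lambda^7$ and a prime $p\in(u,2u]$.

An *item* is a pair $(a,\sigma)\in\{1,\dots,j\}\times\mathbb F^u$, and $a$ is its *slot*. Thus $Q=p^{2u}$. An assignment $x$ determines a set $T(x)$ with one item in each slot $a$, given by $\sigma_b=\mathrm{Enc}(x_b)_a$ for $b=1,\dots,u$.

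*Tests.* A test consists of a map $\pi$ from items to $\mathbb F$ and a set of *admissible* words of $\mathcal C$. An item $(a,\sigma)$ *matches* a word $y$ in this test if $\pi(a,\sigma)=y_a$. There are two kinds of tests.

- For each $\xi\in\mathbb F^u$, let $\pi(a,\sigma)=\sum_b\xi_b\sigma_b$. The admissible words are $\mathrm{Enc}(\{0,1\}^d)$ if $\xi$ is a standard basis vector, and $\mathrm{Enc}(\mathbb F^d)$ otherwise.
- For each clause, write its number of true literals in column $a\le d$ as $c_{0,a}+\sum_bc_{b,a}x_{b,a}$, with integer coefficients. Let $\pi(a,\sigma)=\mathrm{Enc}(c_0)_a+\sum_b\mathrm{Enc}(c_b)_a\sigma_b$. A word of $\mathcal C$ is admissible if its first $d$ coordinates are not all zero.

In every test, the items of $T(x)$ spell out a word of $\mathcal C$. This word is always admissible in a test of the first kind. In a clause test, it is admissible exactly when $x$ satisfies the clause, since each column has at most $u<p$ true literals.

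*The family.* For a set $R$ of tests, a *candidate* is a choice of one admissible word for each test in $R$. An item matches the candidate if it matches all these words. The *signature* of an item is its slot together with its values under the tests in $R$.

Consider every $R$ with $|R|\le12\lambda^3$ and every set $Z$ of at most $\lambda j$ signatures. Let $B$ be the set of items with signature in $Z$. Put $B$ in $\mathcal B$ if, for every candidate, fewer than $j/\lambda$ slots contain an item of $B$ matching it. In particular, $\emptyset\in\mathcal B$.

There are at most $(Q+M+1)^{12\lambda^3}$ choices of $R$. For each, there are at most $(e|\mathbb F|^{12\lambda^3})^{\lambda j}$ choices of $Z$ and $|\mathbb F|^{12\lambda^3j}$ candidates. We have $j=O(\lambda^{14}m/u)$, and both $u$ and $\log M$ are at most $m/u$. Exhaustive search therefore takes the stated time.

*Part (a).* If $x$ satisfies $\varphi$, then for every $R$ all items of $T(x)$ match a common candidate. Hence $|T(x)\cap B|<j/\lambda$ for each $B\in\mathcal B$.

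*Part (b).* Let $\Lambda$ be a set of at most $\lambda j$ items. Fewer than $j/(2\lambda)$ slots hold more than $2\lambda^2$ of them. Let $\Lambda'$ be the items of $\Lambda$ in the remaining slots. By Lemma 1,

> (∗) the slots in which two distinct words of $\mathcal C$ agree hold at most $2j/\lambda^5$ items of $\Lambda'$.

**Claim.** *For every $A\subseteq\Lambda'$ with $|A|\ge j/(2\lambda)$, there is a test in which each admissible word is matched by fewer than $3|A|/4$ items of $A$.*

Suppose instead that every test has an admissible word matched by at least $3|A|/4$ items of $A$. Let $y_\xi$ be such a word for the test $\xi$. Since $|A|/4>2j/\lambda^5$, property (∗) shows that two words of $\mathcal C$ are equal if they agree on the slots of a quarter of $A$.

For any $\xi,\xi'\in\mathbb F^u$ and $c\in\mathbb F$, at least a quarter of $A$ matches all of $y_\xi$, $y_{\xi'}$ and $y_{\xi+c\xi'}$. Hence $y_{\xi+c\xi'}=y_\xi+cy_{\xi'}$. It follows that $y_\xi=\sum_b\xi_b\mathrm{Enc}(x_b)$ for a Boolean assignment $x$.

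An item outside $T(x)$ matches $y_\xi$ for only a $1/|\mathbb F|$ fraction of the vectors $\xi$. Averaging over $\xi$ shows that at least half of $A$ lies in $T(x)$. Now take the test of a clause that $x$ violates. At least half of $A$ matches the inadmissible word spelled out by $T(x)$, and at least three quarters match an admissible word. These two words must then be equal. This contradiction proves the claim.

Call a candidate *large* if at least $j/(2\lambda)$ items of $\Lambda'$ match it. For any $R$, there are fewer than $4\lambda^2$ large candidates. Otherwise, by (∗), some $4\lambda^2$ of them would together be matched by at least $2\lambda j-8\lambda^4\cdot2j/\lambda^5>\lambda j$ items of $\Lambda'$.

Start from $R=\emptyset$ and proceed in rounds. In a round, apply the claim to the items of $\Lambda'$ matching each large candidate, and add the resulting tests to $R$. A large candidate for the new $R$ restricts to a large candidate for the old one. So after $i$ rounds, each large candidate is matched by at most $(3/4)^i\lambda j$ items of $\Lambda'$. Since $(4/3)^{3\lambda}>2\lambda^2$, none is left after $3\lambda$ rounds, and $|R|\le12\lambda^3$.

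Let $Z$ be the set of signatures of $\Lambda$, so that the corresponding $B$ contains $\Lambda$. A slot has an item of $B$ matching a given candidate only if it has such an item of $\Lambda$. There are fewer than $j/(2\lambda)+j/(2\lambda)$ such slots. Thus $B\in\mathcal B$. ∎

### 4.2 Combining the Parts

Given integers $r\ge1$, $h\ge2$ and $D\ge\max(3,1/\alpha)$, define
$$\lambda_1=D^2,\qquad u_\ell=h\lambda_\ell^{19},\qquad\lambda_{\ell+1}=(2u_\ell)^{3u_\ell}.$$
Then $\log(u_{\ell+1}^2)\le116\,u_\ell\log(2u_\ell)\le u_\ell^2$. Consequently, for $r\ge2$,
$$116\,u_1\log(2u_1)\le\log^{(r-1)}m\quad\Longrightarrow\quad u_r^2\le m. \tag{2}$$

**Lemma 3** *Suppose that $u_r^2\le m$. In time $2^{O(rm\log h/h)}$, with an absolute implied constant, one can construct a tree with $n$ nodes and $N\le n$ replicates such that:*

*(a) if $\varphi$ is satisfiable, some cluster with at least $n^{0.9}$ nodes has density at least $1-\frac{1-\alpha}{r+1}-\frac3D$;*

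*(b) if $\varphi$ is unsatisfiable, every cluster has score 0.*

*Proof:* For $\ell=1,\dots,r$, apply Lemma 2 with $\lambda_\ell$ and $u_\ell$. This gives $j_\ell Q_\ell$ items of *type* $\ell$ and a family $\mathcal B_\ell$, in time $2^{O(m\log h/h)}$. Add one item of type 0, and set $j_0=Q_0=1$. By induction on $\ell$,
$$Q_0+\dots+Q_{\ell-1}\le\lambda_\ell/D^2. \tag{3}$$
Put
$$N=D(r+1)\prod_{\ell\ge1}|\mathcal B_\ell|,\qquad \bar Q=\sum_{\ell\ge0}Q_\ell,\qquad K=DN(2\bar Q)^9\prod_{\ell\ge1}j_\ell.$$

*The tree.* For each item of type $\ell$, attach a path of $K/j_\ell$ nodes to a common center. We call this path a *leg*. The $1/D$ fraction nearest the center is its *handle*, and the rest is its *body*. Then $N\le n=1+K\bar Q\le K^{10/9}$, and $\log n=O(rm\log h/h)$.

*The replicates.* A *base replicate* is specified by an omitted type in $\{0,\dots,r\}$ and by sets $B_1\in\mathcal B_1,\dots,B_r\in\mathcal B_r$. A node is significant in it if it lies in the body of a leg whose type is not omitted and whose item is in none of these sets.

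Let $\theta=\lfloor\alpha D\rfloor-1$. Each base replicate yields $D$ replicates, one for each residue $b$ modulo $D$. In the replicate for $b$, we also make significant every node whose distance from the center is congruent to one of $b+1,\dots,b+\theta$. This gives $N$ replicates.

*Part (a).* Take the center, the leg of type 0, and for each $\ell\ge1$ the $j_\ell$ legs given by Lemma 2(a). This cluster has $1+(r+1)K\ge n^{0.9}$ nodes.

Fix a replicate. The omitted type contributes $(1-\theta/D)K\le(1-\alpha+2/D)K$ insignificant nodes. Each other type contributes at most $K/D$ in its handles and at most $K/D$ in its bodies. The center contributes at most one. The total is at most a $\frac{1-\alpha}{r+1}+\frac3D$ fraction of the cluster.

*Part (b).* Let $S$ be a cluster. It suffices to find a base replicate in which at most $|S|/D$ nodes of $S$ are significant. Averaging over $b$ then gives a replicate with at most $(1+\theta)|S|/D\le\alpha|S|$ significant nodes.

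If $S$ avoids the center, it lies in one leg, and we omit the type of that leg. Otherwise, say that $S$ *enters* a leg if it meets its body. In that case $S$ contains the whole handle. Let $\ell\ge1$ be the largest type in which $S$ enters more than $\lambda_\ell j_\ell$ legs, and let $\ell=0$ if there is none.

Omit type $\ell$. For each $\ell'>\ell$, use Lemma 2(b) to choose $B_{\ell'}$ containing the items of all entered legs of that type. Choose the other sets arbitrarily. All significant nodes of $S$ now have type below $\ell$, so there are none if $\ell=0$. If $\ell\ge1$, there are at most $K\lambda_\ell/D^2$ by (3), while the handles of type $\ell$ alone give $|S|\ge K\lambda_\ell/D$. ∎

### 4.3 Lower Bounds

**Theorem 3** *Fix $r\ge1$ and $\alpha<\beta$ with $(r+1)(1-\beta)>1-\alpha$. Under Hypothesis 1, there is $c>0$ such that time $n^{cf_r(n)}$ does not suffice to distinguish the following cases on trees with $N\le n$: some cluster with at least $n^{0.9}$ nodes has density at least $\beta$, or every cluster has score 0.*

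*Proof:* Fix $D\ge\max(3,1/\alpha)$ with $\frac{1-\alpha}{r+1}+\frac3D\le1-\beta$. Then $u_1=\Theta(h)$. We apply Lemma 3, for large $m$, with the following choice of $h$.

If $r=1$, take $h=\Theta(\sqrt m)$ with $u_1^2\le m$. Then $\log n=O(\sqrt m\log m)$ and $f_1(n)=O(\sqrt m/\log m)$.

If $r\ge2$, let $g=\log^{(r-1)}m$. By (2), we may take $h=\Theta(g/\log g)$. Then $\log n=O(m\log^2g/g)$. In particular, $\log^{(r)}n\le g$, so $f_r(n)=O(g/\log^2g)$.

In both cases, the reduction takes time $2^{o(m)}$ and $f_r(n)\log n=O(m)$. An algorithm with running time $n^{cf_r(n)}$ would decide $\varphi$ in time $2^{O(cm)}$. For small $c$, this contradicts Hypothesis 1. ∎

*Proof of Theorem 1(b):* Here $(r+1)(1-\beta)\ge1$ and $\alpha<\delta\le\beta$, so Theorem 3 applies. An algorithm with a finite factor returns a cluster of positive score in the first case, and cannot do so in the second. ∎

*Proof of Theorem 2(b):* Let $g=\log^*m$, $r=\lceil(1-\alpha/2)g\rceil$ and $h=D=g^2$. Then $u_1=g^{78}$ and $\log^{(r-1)}m\ge\mathrm{tow}(g-r)$, so the premise of (2) holds for large $m$. Lemma 3 takes time $2^{O(m\log g/g)}=2^{o(m)}$, and hence $\log^*N\le g+1$.

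If $\varphi$ is satisfiable and $m$ is large, some cluster has density at least
$$1-\frac{1-\alpha}{(1-\alpha/2)g}-\frac3{g^2}\;\ge\;1-\frac1{g+1}\;\ge\;1-\frac1{\log^*N}.$$
This density also exceeds $\alpha$. A polynomial-time algorithm with a finite factor would therefore decide $\varphi$ in time $2^{o(m)}$. ∎

**The restriction on $\alpha$.** Let $r\ge2$ and $\delta$ be as in Theorem 1. If $\delta<\alpha<\beta$, then $r(1-\beta)>1-\alpha$, so Theorem 3 applies with $r-1$. Under Hypothesis 1, the condition on $\alpha$ in Theorem 1(a) is thus necessary up to the constant $10^{-4}$.

**The size of the output.** Take $r=1$ in Lemma 3, delete the leg of type 0, and use only the base replicates that omit type 0. By the same proof, a satisfiable formula gives a cluster with $K+1$ nodes and density at least $1-3/D$. For an unsatisfiable formula, every cluster of positive score has more than $DK$ nodes. So if the output may be only a constant factor larger than the cluster it competes with, the lower bound for $r=1$ holds for every $\beta\in(\alpha,1)$.

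## 5 Proposed Methods

### 5.1 Algorithm for the Max-Min Formulation

NestedScan has as parameters a number of phases $r$, a rational $\delta\in(0,1]$, and integer scales $\lambda_1,\dots,\lambda_r\in[1,t]$, where $t=\lceil1024\ln N/\delta\rceil$. We write $G/X$ for $G$ with the set $X$ contracted to one node.

**Intuition behind the algorithm.** Let $S^*$ be a dense cluster with $k$ nodes. We try to grow a cluster of about $k\log N$ nodes greedily, favoring the replicates that are behind. If we succeed, the cluster is large enough for all replicates to even out.

If the growth stalls, the current set must already contain most of $S^*$. We then guess a skeleton of $S^*$ inside that set, which is much cheaper than guessing in all of $G$, and try again with a target of about $k\log\log N$ nodes. Each stall narrows the search and gives up about a $1-\beta$ fraction of $S^*$. We can afford $r$ phases when $r(1-\beta)<1$.

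**Algorithm 1: NestedScan**

```
 1: for each node v0 and each k = 1, ..., n
 2:     Phase(1, the component of G containing v0)
 3: among the recorded sets of density at least δ/(1200 λ_r),
        return one with the largest z (any node if there is none)

 4: procedure Phase(ℓ, U)
 5:     s = ceil(λ_ℓ k / t)
 6:     Z = every s-th node, starting with the first, of an Euler tour
            of a spanning tree of U
 7:     for each A ⊆ Z with |A| ≤ k/s
 8:         X = nodes of the tree of Fact 1(a) for the terminals A ∪ {v0}
 9:         if |X| > 4k, skip this A
10:         if s ≥ 2, X = Grow(X, s, cap), where cap = δk/2 if ℓ = r
                and cap = ∞ otherwise
11:         record X
12:         if s ≥ 2, Grow stalled, and ℓ < r, call Phase(ℓ+1, X)

13: procedure Grow(X, s, cap)
14:     L = 0
15:     while L < st and I = {i : W_i(X) < cap} is nonempty
16:         p = distribution on I with p_i proportional to (1 - 1/(8s))^W_i(X)
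17:         ω(v) = Σ_i p_i w_i(v) for each node v
18:         for d = 1, ..., 8s, run Fact 1(b) in G/X from the contracted node,
                with budget d, rewards ω outside X, and reward 0 on X
19:         if some d gives a walk with reward at least δd/32
20:             add the nodes of one such walk to X, and set L = L + d
21:         else return X (stalled)
22:     return X
```

**Overview of Algorithm NestedScan.**

- Line 6 gives a set $Z$ with $|Z|\le2|U|/s+1$, such that every node of $U$ is within distance $s-1$ of $Z$.
- Lines 7–9 guess which nodes of $Z$ lie near $S^*$, and join them into a skeleton.
- Grow attaches short walks to the skeleton. Every recorded set is connected and contains $v_0$.

**Theorem 4** *Let $\lambda_0=n$. NestedScan takes time*
$$\mathrm{poly}(n,N,t,r)\prod_{\ell=1}^r(68\lambda_{\ell-1})^{t/\lambda_\ell}. \tag{4}$$
*For every cluster $S^*$ of density at least $1-(1-\delta)/r$, its output $S$ satisfies*
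$$z(S)\ge\frac{\delta|S^*|}{150},\qquad\rho(S)\ge\frac{\delta}{1200\lambda_r}. \tag{5}$$
*If also $\alpha\le10^{-4}\delta/\lambda_r$, then $\Phi(S^*)\le O\big(\delta^{-1}\log(2\lambda_r/\delta)\big)\,\Phi(S)$.*

The proof uses one lemma for successful growth and one for stalled growth.

**Lemma 4** *If Grow ends with $L\ge st$, then $W_i(X)\ge\min(\mathrm{cap},\,\delta L/150)$ for every $i$.*

*Proof:* Let $b=1-1/(8s)$ and $\Psi=\sum_{i\in I}b^{W_i(X)}$. Initially $\Psi\le N$. A step with budget $d$ raises $W_i(X)$ by some $g_i\le8s$, and $\sum_ip_ig_i\ge\delta d/32$. Since $b^{g_i}\le e^{-g_i/(8s)}\le1-g_i/(16s)$, the step multiplies $\Psi$ by at most $e^{-\delta d/(512s)}$. Removing indices from $I$ only lowers $\Psi$.

Also $b\ge e^{-1/(7s)}$. So every $i$ that is still below the cap at the end satisfies
$$W_i(X)\ge\frac{7\delta L}{512}-7s\ln N\ge\frac{7\delta L}{1024}\ge\frac{\delta L}{150}.\qquad∎$$

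Now fix $S^*$ as in Theorem 4, and consider an iteration with $k=|S^*|$ and $v_0\in S^*$. Put
$$\eta=\frac{1-\delta}r,\qquad\mu=\frac{\eta}{1-\delta/2},\qquad\text{so that}\quad r\mu\le1-\frac\delta2.$$
Call Phase$(\ell,U)$ *good* if $|S^*\setminus U|\le(\ell-1)\mu k$. The first call is good.

**Lemma 5** *In a good call, some choice of $A$ passes line 9 and has the following properties.*

*(a) If $s=1$, the recorded set contains $S^*\cap U$.*

*(b) If Grow stalls with the set $X$ and the weights $\omega$, then $\omega(S^*\cap X)\ge(1-\ell\mu)k$.*

*Proof:* *Pieces.* Root a spanning tree of $S^*$ at $v_0$. As long as some node has at least $s$ proper descendants, take a deepest such node. Each of its child subtrees has at most $s$ nodes. So we can remove some of these subtrees, with between $s$ and $2s-1$ nodes in total. Call the removed set a *full piece*, and the chosen node its *stem*.

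The fewer than $s$ non-root nodes that remain at the end form a *leftover piece*, with stem $v_0$. The pieces partition $S^*\setminus\{v_0\}$, and each is connected once its stem is added.

*The skeleton.* Call a piece *active* if it meets $U$ or is the leftover piece. For each active full piece, put in $A$ one node of $Z$ within distance $s-1$ of it. Then $|A|\le k/s$. Adding the corresponding paths to $S^*$ gives a cluster with fewer than $2k$ nodes that contains $A\cup\{v_0\}$. By Fact 1(a), line 8 gives $|X|\le4k$.

If $s=1$, the full pieces are single nodes and the leftover piece is empty. Thus $A\cup\{v_0\}$ contains $S^*\cap U$, which proves (a).

*Stalling.* Let $P$ be an active piece with $y=|P\setminus X|\ge1$. We claim that some walk of at most $4y$ edges from the contracted node of $G/X$ visits all of $P\setminus X$.

- Suppose that $P$ or its stem meets $X$. Their image in $G/X$ is connected, and consists of the contracted node and at most $y+1$ others. An Euler tour has at most $2(y+1)\le4y$ edges.
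- Otherwise $P$ is full, and $y=|P|\ge s$. We reach $P$ from $A\subseteq X$ in at most $s-1$ edges, and tour $P$ and its stem in $2y$ more.

The budget $d=4y\le8s$ was tried in line 18, and gave a reward below $\delta y/8$. By Fact 1(b), $\omega(P\setminus X)<\delta y/2$.

Let $Y$ be the union of the sets $P\setminus X$ over the active pieces. Write $\bar\omega(T)=|T|-\omega(T)$, which is nonnegative and additive. We have shown that $|Y|\le\bar\omega(Y)/(1-\delta/2)$. The density of $S^*$ gives
$$\bar\omega(S^*)=\sum_ip_i\big(k-W_i(S^*)\big)\le\eta k.$$
Inactive pieces avoid $U$, so $S^*\setminus X\subseteq Y\cup(S^*\setminus U)$. Since $Y$ and $S^*\cap X$ are disjoint subsets of $S^*$,
$$\begin{aligned}k-\omega(S^*\cap X)&=|S^*\setminus X|+\bar\omega(S^*\cap X)\\&\le(\ell-1)\mu k+\frac{\bar\omega(Y)+\bar\omega(S^*\cap X)}{1-\delta/2}\;\le\;\ell\mu k.\qquad∎\end{aligned}$$

*Proof of Theorem 4:* We always have $s\le k$ and $st\ge\lambda_\ell k$. If $s\ge2$, we also have $st\le2\lambda_\ell k$.

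*Running time.* If Grow stalls in phase $\ell$, then $|X|\le4k+st\le6\lambda_\ell k$. So every call in phase $\ell$ has $|U|\le6\lambda_{\ell-1}k$, including the first. Let $q=\lfloor k/s\rfloor$, so that $1\le q\le t/\lambda_\ell$ and $k/s\le2q$. Then $|Z|\le25\lambda_{\ell-1}q$, and line 7 tries at most $(25e\lambda_{\ell-1})^q$ sets. Each takes polynomial time apart from its one recursive call. This gives (4).

*The bounds (5).* By line 3, it suffices to find one recorded set that satisfies them. Start from the first call, and follow the choices of Lemma 5. A good call falls into one of four cases.

1. **$s=1$.** Then $|X|\le4k$. By Lemma 5(a), $z(X)\ge k-\eta k-(\ell-1)\mu k\ge\delta k/2$.
2. **$s\ge2$, $\ell<r$, and Grow does not stall.** Then $L\ge st\ge k$, so $|X|\le4k+L\le5L$. Lemma 4 gives $z(X)\ge\delta L/150$.
3. **$s\ge2$, $\ell<r$, and Grow stalls.** Lemma 5(b) gives $|S^*\setminus X|\le\ell\mu k$, so the next call is good.
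4. **$s\ge2$ and $\ell=r$.** A stall would give $\sum_ip_iW_i(X)=\omega(X)\ge(1-r\mu)k\ge\delta k/2$. This is impossible, because $p$ is supported on replicates with $W_i(X)<\delta k/2$. So Grow ends with $I=\emptyset$ or $L\ge st$, and in both cases $z(X)\ge\delta k/150$. Moreover, $|X|\le4k+st+8s\le4k+2st\le8\lambda_rk$.

Case 3 occurs at most $r-1$ times, and each of the other cases gives (5).

*The score.* Let $\rho_0=\delta/(1200\lambda_r)$. The condition on $\alpha$ gives $\ln\frac{\rho_0}{e\alpha}\ge1$. By (1) and (5),
$$\frac{\Phi(S^*)}{\Phi(S)}\le\frac{150}\delta\cdot\frac{\ln(1/\alpha)}{\ln(\rho_0/(e\alpha))}\le\frac{150}\delta\Big(1+\ln\frac e{\rho_0}\Big).\qquad∎$$

### 5.2 Choosing the Scales

*Proof of Theorem 1(a):* Here $\beta=1-(1-\delta)/r$ and $t=O(\log N)$. Take $\lambda_r=1$, so that the factor in Theorem 4 is constant. For $r=1$, the product in (4) is $(68n)^t=n^{O(\log N)}$.

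For $r\ge2$, take $\lambda_\ell=\lceil\log^{(\ell-1)}t\rceil$ for $\ell<r$. The first term of the product is $68n$. Each term with $1<\ell<r$ is $2^{O(t)}=N^{O(1)}$. The last term is $2^{O(t\log^{(r-1)}t)}=N^{O(\log^{(r)}N)}$. ∎

*Proof of Theorem 2(a):* Let $\delta=\epsilon/2$. If $N$ is below a constant depending on $\epsilon$, use $r=\lambda_1=1$. This is allowed because $\beta\ge\epsilon$, and it takes polynomial time.

Otherwise, take $r=\log^*t+1$ and $\lambda_\ell=\min\big(t,\mathrm{tow}(r-\ell)^2\big)$. For large $N$ we have $r\le\log^*N+1$, and so $r(1-\beta)\le1-\delta$. Since $\lambda_r=1$, Theorem 4 gives a constant factor.

Since $\lambda_1=t$, the first term of the product in (4) is $68n$. The later terms with $\lambda_\ell=t$ multiply to at most $(68t)^r=2^{O(t)}$. For any other term, let $x=\mathrm{tow}(r-\ell)$. Then $\lambda_\ell=x^2$ and $\lambda_{\ell-1}\le2^{2x}$, so the term is $2^{O(t/x)}$. As $\sum_i1/\mathrm{tow}(i)$ converges, the whole product is $n\,2^{O(t)}=nN^{O(1)}$. ∎

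**Polynomial time at a fixed density.** In the proof of Theorem 1(a), we may instead take $\lambda_\ell=\lceil\log^{(\ell-1)}t\rceil$ for $\ell=r$ as well. Every term of (4) is then polynomial, and Theorem 4 gives the following.

**Corollary 1** *Fix $\beta$ and $r$ as in Theorem 1. There is $c>0$ such that, for $\alpha\le c/\log^{(r)}N$, Problem 1 can be solved in polynomial time with factor $O(\log^{(r+1)}N)$.*

## 6 Related Work

The Max-Min formulation is due to Cadena et al. (2018). Their hardness result and their rounding algorithm for it concern sets of bounded size without connectivity constraints. Their heuristic for connected sets builds on the color-coding algorithm of Cadena, Chen, and Vullikanti (2017), whose running time is exponential in a size parameter. To our knowledge, the dependence of the complexity on density has not been studied.

The closest guarantees come from covering problems. A small cluster with a prescribed number of significant nodes in each replicate is a covering Steiner tree, for which polylogarithmic approximations are known (Konjevod, Ravi, and Srinivasan 2002; Gupta and Srinivasan 2006). Robust submodular maximization (Krause et al. 2008) and repeated submodular orienteering (Chekuri and Pál 2005) also enlarge the solution by at least a logarithmic factor. Covering Steiner tree contains set cover, so a loss of order $\log N$ is unavoidable there in polynomial time unless P = NP (Dinur and Steurer 2014). Such a loss can push the density below any fixed $\alpha$, and hence the score to 0. Theorem 4 with $\lambda_r=1$ gives a density independent of both $n$ and $N$. Its weighting of the replicates, including the removal of satisfied ones, follows standard methods for covering programs (Young 2001).

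Lemma 2 is a gap reduction for set cover, in the line of Karthik, Laekhanukit, and Manurangsi (2019) and Lin (2019). Those reductions target solutions with few sets. We need solutions with up to nearly logarithmically many sets, each having few alternatives, and almost all of them covering each element. Several ingredients are borrowed. The clause test is the disjointness protocol of Aaronson and Wigderson (2009), as used by Abboud, Rubinstein, and Williams (2017) and adapted to algebraic-geometry codes by Rubinstein (2018). Testing rows through their linear combinations is standard (Ames et al. 2017). The elimination of candidates in rounds resembles the list decoding of interleaved codes (Gopalan, Guruswami, and Raghavendra 2011).

Iterated logarithms also arise from repeated covering in the asymmetric $k$-center problem (Panigrahy and Vishwanathan 1998; Chuzhoy et al. 2005). There they govern the approximation factor, whereas here they govern the exponent of the running time.

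## 7 Conclusions

At small significance levels, the Max-Min BJ statistic admits a constant-factor approximation for clusters of any fixed positive density. Under Hypothesis 1, the time needed is nearly determined by a single integer, the odds $\beta/(1-\beta)$ rounded up. Our results are theoretical, and we have not optimized the constants or run experiments. It remains open to bring the bound on $\alpha$ into the range used in practice, to locate the steps exactly for a given $\alpha$, and to close the factor $(\log^{(r+1)}n)^2$ between the exponents.
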